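# Indirect Negative Evidence in First-Order Inquiry

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns what a scientist can conclude from the things she is never told. We recall the problem, and then state our question and its answer.

### 1.1 Evidence from absence

Children receive much information about what can be said in their language and little about what cannot. A familiar suggestion is that absence is itself informative: if two words are common and their combination is never heard, the combination is probably excluded.¹

The classical theorems on this idea concern two extreme situations. If the learner has an effective list of the possible distributions of the data, or lower bounds on their probabilities, then random positive data can do the work of negative data [Horning, 1969, Angluin, 1988, Kapur & Bilardi, 1992]. If the distribution is arbitrary, they are worth no more than the texts of [Gold, 1967]. The latter theorem is also from [Angluin, 1988]; rates of convergence are treated in [Kalavasis *et al.*, 2025].

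Between the extremes, [Clark & Lappin, 2011] propose to assume that the probability of a grammatical sentence exceeds a threshold computed from observable frequencies. This is the closest antecedent of our first result. Positive data about first-order structures have been studied without probabilities in [Martin & Osherson, 2000, Bazhenov *et al.*, 2024].

¹ See [Chomsky, 1981, Stefanowitsch, 2008], and [Zhao, 2026] for recent quantitative models.

### 1.2 The question

The probabilistic paradigm of [Osherson *et al.*, 1994], henceforth OWJM, attaches probabilities to individuals rather than to data. Its environments include negative facts, and the authors leave open what happens when these are removed (OWJM, Section 6.7).

Their way of sampling suggests a sharper question. Suppose that Nature forms atomic statements by drawing individuals independently from an unknown distribution. She reports the true statements, and the false ones leave no trace. Since an individual figures in many statements, the frequencies of different reports are linked. *Exactly what negative information does this linkage carry?*

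### 1.3 Scope of the paper

The answer depends on the criterion of success.

In the limit, the linkage carries all negative information about the individuals that are ever mentioned. No lower bound on their probabilities is needed. If every individual occurs in some fact, positive reports solve exactly the problems that complete environments solve (Section 3).

If the scientist must keep her probability of error below a stated level, she can learn strictly less. She can establish that some *anagram* of the reported facts is not wholly true, and this exhausts her negative information. Over every first-order theory, the sentences she can certify are precisely those equivalent to sentences of a corresponding existential fragment (Section 4). The same notion determines the optimal expected number of changes of mind (Section 5).

Section 6 gives exact results for weaker assumptions about sampling, with a first-order form of Angluin's theorem as the extreme case. Proofs are in the appendix.

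## 2 Ontology and basic concepts

### 2.1 Language, structures, facts

We fix a first-order language with identity and finitely many further relation symbols, all of positive arity. There are no constants or function symbols. All structures have the same countably infinite domain $\mathbf D$.

An *atom* is a string $Ra_1\dots a_r$, where $R$ is an $r$-ary symbol other than identity and the $a_i$ are individuals (or variables standing for them). The atoms true in structure $\mathcal S$ are its *facts*, and they form the set $F(\mathcal S)$. An individual occurring in no fact is *idle*.

We consider only structures with at least one fact. Those that satisfy theory $T$ form the class $mod(T)$, and "equivalent over $T$" means equivalent throughout this class. The letter $\mathcal K$ denotes a nonempty class of structures, $\theta$ a sentence, and X a set of sentences.

An *environment* for $\mathcal S$, in the sense of OWJM, follows some listing of $\mathbf D$. It gives all the atomic and negated atomic formulas true of each initial segment, with variables in place of individuals. $\mathcal K$ is *absolutely* X-*solvable* if some scientist converges, on every environment for every $\mathcal S\in\mathcal K$, to a member of X true in $\mathcal S$.

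### 2.2 Weightings and streams

Until Section 6.2, the *parts* of an atom are its symbols, counted with multiplicity.

**(1) DEFINITION:** A *weighting* $w$ assigns a positive real to every possible part. The weight $\bar w(\alpha)$ of atom $\alpha$ is the product of the weights of its parts.

(a) $w$ is *proper* if its values have a finite sum, and *bounded* if they have a finite supremum.

(b) $w$ is *admissible* for $\mathcal S$ if $Z=\sum_{\alpha\in F(\mathcal S)}\bar w(\alpha)$ is finite.

(c) In that case, the *stream* for $\mathcal S$ and $w$ is an infinite sequence of facts, called *reports*, drawn independently from the distribution $\mu(\alpha)=\bar w(\alpha)/Z$.

The scientist sees the stream with distinct individuals replaced by distinct variables, in order of first appearance.

Proper weightings are always admissible. They give exactly the streams described in Section 1.2: Nature draws a relation symbol from one positive distribution, draws its arguments independently from another, $P$, and reports the result if it is true. Indeed, if $c$ is the total weight of the individuals, take $P(a)=w(a)/c$ and give an $r$-ary $R$ probability proportional to $w(R)c^r$.

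### 2.3 Presentations

We compare streams with data that arrive in an adversarial order.

**(2) DEFINITION:**

(a) A part is *substantive* if it contains an individual. A set $A$ of atoms *covers* atom $\beta$ if each substantive part of $\beta$ is a part of some member of $A$.

(b) A nonempty finite $A\subseteq F(\mathcal S)$ is *closed* if it contains every fact that it covers.

(c) A *presentation* of $\mathcal S$ is a sequence $A_1\subseteq A_2\subseteq\cdots$ of nonempty finite sets with union $F(\mathcal S)$, in which individuals are replaced by variables in a fixed, one-to-one way. It is *closed* if all its terms are.

Arbitrary presentations correspond to texts. Closed presentations also carry negative information, since a covered atom that is missing is false.

### 2.4 Scientists

A scientist is a partial function from finite sequences of data to sentences. Where undefined, she abstains. She *converges* to $\theta$ if she issues $\theta$ at all but finitely many times.

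**(3) DEFINITION:**

(a) $\mathcal K$ is X-*solvable on* a class of weightings if some scientist has the following property. For every $\mathcal S\in\mathcal K$ and every weighting in the class admissible for $\mathcal S$, she converges with probability 1 to a member of X true in $\mathcal S$.

(b) $\mathcal K$ is X-*solvable from* presentations of a given kind if some scientist converges, on every such presentation of every $\mathcal S\in\mathcal K$, to a member of X true in $\mathcal S$.

## 3 First paradigm: Solvability in the limit

**(4) PROPOSITION:** For all $\mathcal K$ and X the following are equivalent.

(a) $\mathcal K$ is X-solvable on the bounded weightings.

(b) $\mathcal K$ is X-solvable on the proper weightings.

(c) $\mathcal K$ is X-solvable from closed presentations.

The successful scientist treats an unreported atom as false when all its individuals occur in frequently reported facts. With probability 1, there is a time after which this policy makes no mistakes at all.

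Idle individuals remain invisible. With a single unary predicate, for example, the same streams arise whether it holds of all individuals or of all but one. This is the only obstacle to transferring the theory of OWJM.

**(5) COROLLARY:** Suppose that no member of $\mathcal K$ has idle individuals.

(a) $\mathcal K$ is X-solvable on the proper weightings if and only if it is absolutely X-solvable.

(b) If $\mathcal K$ is closed under isomorphism, these conditions are equivalent to X-solvability on any one proper weighting.

Moreover, for each $\Sigma^0_2$ set X there is an oracle machine $M$ with the following property. If $T$ excludes idle individuals and $mod(T)$ is absolutely X-solvable, then $M^T$ X-solves $mod(T)$ on the proper weightings.

## 4 Second paradigm: Certification

The time after which the foregoing policy is safe depends on how often Nature's draws come out true. The stream does not reveal this number. We now ask what can be concluded with a guarantee that is independent of it.

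### 4.1 Anagrams and faces

**(6) DEFINITION:**

(a) Two nonempty finite lists of atoms, with repetition allowed, are *anagrams* of each other if every part occurs equally often in both.

(b) A nonempty finite subset $A$ of a set $F$ of atoms is a *face* of $F$ if the following holds. Whenever a list from $F$ is an anagram of a list from $A$, all its members belong to $A$.

(c) A *face of* $\mathcal S$ is a face of $F(\mathcal S)$. $\mathcal S$ *exhibits* $A$ if some one-to-one renaming of individuals turns $A$ into a face of $\mathcal S$.

For example, $Rab,Rcd$ is an anagram of $Rad,Rcb$. Anagrams have equal length, since each atom has one relation symbol. So if both lists consist of facts,

**(7)** $\quad\mu(\alpha_1)\cdots\mu(\alpha_l)=\mu(\beta_1)\cdots\mu(\beta_l).$

Suppose that $Rab$ and $Rcd$ are frequent while $Rad$ and $Rcb$ are never heard. Then (7) is evidence that the latter two are not both true, though it does not say which is false.

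Faces are known in statistics as the supports of limits of log-linear distributions; see [Geiger *et al.*, 2006, Rauh *et al.*, 2011]. We need their syntactic counterpart.

**(8) DEFINITION:** An *anagram sentence* is a finite, possibly empty disjunction of sentences $\exists\bar x\,\varphi$, where $\varphi$ is a conjunction of:

(a) inequalities stating that the variables $\bar x$ are distinct;

(b) atoms, said to be *asserted*, in which all of $\bar x$ occur; and

(c) any number of *denials* $\neg(\beta_1\wedge\dots\wedge\beta_l)$, where $\beta_1,\dots,\beta_l$ is an anagram of a list of asserted atoms.

Negation is thus guarded, although the guards differ from those of [Bárány *et al.*, 2015].

**(9) EXAMPLE:** Let $R$ be the only relation symbol, and binary.

(a) The sentence saying that there are distinct $x,y,u,v$ with $Rxy\wedge Ruv\wedge Ruy\wedge\neg Rxv$ is equivalent to an anagram sentence. Replace the last conjunct by $\neg(Rxv\wedge Ruy)$.

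(b) If $R$ is reflexive, every existential sentence is equivalent to an anagram sentence, because $Rxy,Rxy$ is an anagram of $Rxx,Ryy$.

### 4.2 Success criterion and principal theorem

**(10) DEFINITION:** $\theta$ is *certifiable in* $\mathcal K$ *at level* $\delta$ if some scientist behaves as follows, for every $\mathcal S\in\mathcal K$ and every proper weighting. If $\mathcal S\models\theta$, she issues $\theta$ at some time with probability 1. Otherwise, the probability that she ever issues $\theta$ is at most $\delta$.

This is a version of the statistical verifiability of [Genin & Kelly, 2017], who characterize it by openness in the weak topology on distributions. For our streams it has a description in which neither distributions nor topology appear.

**(11) PROPOSITION:** For all $\mathcal K$ and $\theta$ the following are equivalent.

(a) $\theta$ is certifiable in $\mathcal K$ at some level $\delta<1$.

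(b) $\theta$ is certifiable in $\mathcal K$ at every level $\delta>0$.

(c) Every model of $\theta$ in $\mathcal K$ has a face exhibited by no model of $\neg\theta$ in $\mathcal K$.

If $\mathcal K=mod(T)$, they are also equivalent to:

(d) $\theta$ is equivalent over $T$ to an anagram sentence.

## 5 Third paradigm: Solvability with few changes of mind

A scientist *changes her mind* when she issues one of $\theta,\neg\theta$ and her most recent conjecture from this pair was the other.

**(12) DEFINITION:** Let $\mathcal K$ and $\theta$ be given.

(a) For each scientist who $\{\theta,\neg\theta\}$-solves $\mathcal K$ on the proper weightings, take the supremum of her expected number of changes of mind over all members of $\mathcal K$ and all proper weightings. The *cost* of $\theta$ is the infimum of these numbers, or $\infty$ if there is no such scientist.

(b) Every $\mathcal S\in\mathcal K$ has *depth at least* 0. It has *depth at least* $p+1$ if each of its faces is exhibited by some member of $\mathcal K$ that has depth at least $p$ and disagrees with $\mathcal S$ about $\theta$.

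By induction, depth at least $p+1$ implies depth at least $p$. So each member of $\mathcal K$ has a depth, possibly infinite. Similar ranks are used for texts in [Luo & Schulte, 2006], and changes of mind are forced by successive approximation in [Kelly & Mayo-Wilson, 2010].

**(13) PROPOSITION:**

(a) The cost of $\theta$ is the supremum of the depths of the members of $\mathcal K$. In particular, it is an integer or $\infty$.

(b) If $\mathcal K=mod(T)$, the cost is finite if and only if $\theta$ is equivalent over $T$ to a Boolean combination of anagram sentences.²

² The link between Boolean combinations and bounded changes of mind goes back to [Putnam, 1965]. OWJM state in (38) and (45)d that solvability alone makes $\theta$ equivalent over $T$ to a Boolean combination of existential sentences. This fails for general $T$. The orders $\omega$ and $\omega^*$ satisfy the same existential sentences, yet they receive different answers in the solvable problem of their Example (32). We do not use those two statements.

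## 6 The assumptions about sampling

### 6.1 Unbounded weights

Suppose that only the facts, and not the individuals, need have finite total weight. Then anagrams govern solvability in the limit as well. Call a presentation *facial* if all its terms are faces of the structure presented.

**(14) PROPOSITION:** $\mathcal K$ is X-solvable on the class of all weightings if and only if it is X-solvable from facial presentations.

### 6.2 Dependence within a report

Fix $k\ge1$, and redefine the *parts* of an atom to be its nonempty contiguous substrings of length at most $k$, counted with multiplicity. So far we have had $k=1$. For larger $k$, the bounded weightings include those in which Nature generates each atom by a Markov chain of order $k-1$ with unknown positive transition probabilities.

**(15) PROPOSITION:** Propositions (4), (11), (13) and (14) hold for every $k$. Moreover, for each $k$ there is an elementary problem that is solvable on the bounded weightings for $k$ but not for $k+1$.

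In the limit, then, silence is conclusive about those atoms whose substantive substrings of length at most $k$ have all been attested, and it yields nothing further.

When $k$ exceeds every arity, each atom is a part of itself. Every distribution with support $F(\mathcal S)$ then comes from a bounded weighting, and every presentation is closed. Proposition (4) thus becomes the first-order form of Angluin's theorem.

### 6.3 Comparison of the paradigms

We return to $k=1$. Let $\mathcal K$ be the class of graphs, that is, symmetric irreflexive relations. For a finite graph $H$, let $\theta_H$ say that there is an induced copy of $H$, and let $\mathrm X=\{\theta_H,\neg\theta_H\}$.

**(16) PROPOSITION:** Let $H$ be connected, with at least three vertices. Then $\mathcal K$ is X-solvable on the proper weightings. Furthermore:

(a) $\mathcal K$ is X-solvable from arbitrary presentations if and only if $H$ is complete.

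(b) If $H$ has an odd cycle, then $\theta_H$ is certifiable at every positive level, its cost is at most 1, and $\mathcal K$ is X-solvable on all weightings.

(c) If $H$ is bipartite, then $\theta_H$ is certifiable at no level below 1, its cost is infinite, and $\mathcal K$ is not X-solvable on all weightings.

With complete environments, every one of these problems needs at most one change of mind. Finally, no bound on the length of anagrams suffices in Proposition (11).

**(17) EXAMPLE:** Let $H$ be the cycle of length $2l+1$, where $l\ge2$. Then $\theta_H$ is certifiable, but over the theory of graphs it is equivalent to no anagram sentence whose denials all have length less than $l$.

## 7 Concluding remarks

When reports are composed from independently sampled individuals, withholding negative facts about those individuals leaves every solvable problem solvable. It does deprive the scientist of guarantees, and it can raise her number of changes of mind from one to an unbounded quantity. Anagrams measure both losses exactly.

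The paradigms are still far from the situation of a child. Successive reports are independent, none is false, and atoms have bounded length. We have also not treated discourse that shifts among hidden topics, each with its own distribution over individuals. Identity (7) fails for such mixtures, and we do not know what replaces it.

## 8 Appendix: Proofs

### 8.1 Notation and elementary facts

The proofs apply to any fixed $k$, except where $k=1$ is indicated. Let $s$ be the number of relation symbols and $t$ the greatest number of parts in an atom. Distance between distributions is total variation.

We use the following immediate consequences of the definitions.

- A finite set covers only finitely many atoms, and every finite set of facts lies in a closed set.
- $A$ covers every member of an anagram of a list from $A$. Hence closed sets are faces.
- A face of a face of $F$ is a face of $F$.
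- If $A$ is a face of $F$ and $A\subseteq B\subseteq F$, then $A$ is a face of $B$.

In particular, if $A\subseteq B$ are faces of one structure, then any structure that exhibits $B$ exhibits $A$.

**(18) FACT:** Suppose that the weights of all parts sum to at most $W$, where $W\ge1$, and that those in a set $Y$ sum to $\tau$. Then the atoms with a part in $Y$ have total weight at most $stW^{t-1}\tau$.

*Proof:* Fix the relation symbol and the position of a part lying in $Y$. An atom is determined by its sequence of parts, so the sum in question is at most $\tau W^{t-1}$. There are at most $st$ such choices. ∎

Taking $Y$ to be the set of relation symbols shows that proper weightings are admissible.

### 8.2 Checkpoints

For $m\ge1$, *checkpoint* $m$ is the moment of the $4^m$-th report. A fact is $m$-*frequent* if it makes up at least a fraction $1/m$ of the reports so far. The checkpoint is *good* if:

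- every $m$-frequent fact has probability at least $1/(2m)$, and
- every fact of probability at least $2^{-m}$ has been reported.

**(19) LEMMA:** For every $\mu$, checkpoint $m$ fails to be good with probability at most $2^{3-m}$. So, with probability 1, all but finitely many checkpoints are good.

*Proof:* By Chebyshev's inequality, a fact $\alpha$ with $\mu(\alpha)<1/(2m)$ is $m$-frequent with probability at most $4m^24^{-m}\mu(\alpha)$. Summing over $\alpha$ gives at most $4m^24^{-m}\le5\cdot2^{-m}$.

At most $2^m$ facts have probability $2^{-m}$ or more. Each is missed with probability at most $\exp(-2^m)\le2\cdot4^{-m}$. This contributes at most $2\cdot2^{-m}$. The last claim follows by the Borel–Cantelli lemma. ∎

Let $C_j$ be the set of facts covered by the first $j$ reports. Each $C_j$ is closed. With probability 1 every fact is reported, so $C_1,C_2,\dots$ is a closed presentation.

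For $1\le j\le m$, let $C_j^m$ consist of the members of $C_j$ reported by checkpoint $m$. The scientist can read $C_j^m$ off her data. By the strong law of large numbers, with probability 1 each fact is $m$-frequent for all large $m$.

### 8.3 From streams to presentations

The next lemma uses the familiar method of covering the possibilities by countably many closed sets (compare [Dembo & Peres, 1994]).

**(20) LEMMA:** Let $\mathcal E$ be a set of presentations of members of $\mathcal K$, and let $\Psi$ be a scientist. Suppose that each $e\in\mathcal E$ is assigned a distribution $\mu_e$ on its atoms, so that:

(a) for every $e$ and $\epsilon>0$ there is $i$ such that $\mu_{e'}$ is within $\epsilon$ of $\mu_e$ whenever $e'\in\mathcal E$ shares its first $i$ terms with $e$; and

(b) if $e$ presents $\mathcal S\in\mathcal K$, then on reports drawn from $\mu_e$, $\Psi$ converges with probability 1 to a member of X true in $\mathcal S$.

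Then some scientist converges on each $e\in\mathcal E$ to a member of X true in every $\mathcal S\in\mathcal K$ that $e$ presents.

*Proof:* Give $\mathcal E$ the topology of agreement on initial segments. For $\theta\in\mathrm X$ and $n,q\ge1$, let $E(\theta,n,q)$ contain those $e$ for which, with probability at least $1/q$ under $\mu_e$, $\Psi$ issues $\theta$ at all times from $n$ on.

By (a), the probability of issuing $\theta$ throughout a given finite interval is continuous in $e$. The probability for the infinite interval is the infimum of these. So each $E(\theta,n,q)$ is topologically closed. By (b), these sets exhaust $\mathcal E$, and $\theta$ is true in any member of $\mathcal K$ presented by an element of $E(\theta,n,q)$.

Enumerate the sets. Given finite data, find the first set with a member extending the data, and issue its sentence. On $e$, this procedure settles on the first set containing $e$, since each earlier set is excluded by an initial segment of $e$. ∎

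### 8.4 Proof of Proposition (4)

Proper weightings are bounded, so (a) implies (b).

*(b) implies (c).* Given a closed presentation $e=(A_i)$, give each relation symbol weight 1. List the substantive parts in order of appearance, breaking ties by a fixed rule. If the $l$-th first appears in $A_i$, give it weight $2^{-i-l}$. Let $\mu_e$ be the resulting distribution on the atoms of $e$.

For any structure presented by $e$, these weights extend to a proper weighting. So (20)b holds for a scientist witnessing (b).

The weights of the members of $A_i$ depend only on $A_1,\dots,A_i$. Since $A_i$ is closed, each remaining fact has a substantive part not appearing in $A_i$. By (18), the remaining facts have total weight at most $st(s+1)^{t-1}2^{-i}$, however the presentation continues. The weight of $A_i$ is at least that of $A_1$. This gives (20)a, and the lemma yields (c).

*(c) implies (a).* Let $\Phi$ succeed on closed presentations. Let $j(m)$ be the greatest $j\le m$ such that each of the first $j$ reports is $m$-frequent. From checkpoint $m$ until the next, our scientist issues
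$$\Phi(C_1^m,\dots,C_{j(m)}^m).$$
With probability 1, $j(m)\to\infty$. It therefore suffices to show that, with probability 1, for all large $m$ and all $j\le j(m)$ we have $C_j^m=C_j$.

Let $w$ be admissible and bounded by $W\ge1$. If $u$ is a part of fact $\alpha$, then $Z\mu(\alpha)\le W^{t-1}w(u)$. Choose $c\in(0,1]$ no greater than $Z/W^{t-1}$ or the weight of any relation symbol.

Suppose that checkpoint $m$ is good and $\beta\in C_{j(m)}$. Each substantive part of $\beta$ occurs in a fact of probability at least $1/(2m)$. So every part of $\beta$ has weight at least $c/(2m)$, and
$$\mu(\beta)\ge Z^{-1}\left(\frac{c}{2m}\right)^t.$$
For large $m$ the right side exceeds $2^{-m}$, so $\beta$ has been reported. Lemma (19) completes the proof. ∎

### 8.5 Proof of Corollary (5)

Here $k=1$, and no individual is idle.

A closed presentation yields an environment: list its variables as they appear, and declare false the covered atoms that are missing. Conversely, an environment yields a closed presentation: replace each variable by the first one equal to it, keep the atoms, and discard any initial empty sets. Both conversions are computable, and they turn ever longer initial segments into ever longer initial segments. So (a) follows from Proposition (4).

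For (b), suppose that $\Psi$ succeeds on one proper weighting $w$, and write $\mathbf D=\{\mathbf d_0,\mathbf d_1,\dots\}$. Given a closed presentation $e$ of $\mathcal S\in\mathcal K$, identify its variables, in order of appearance, with $\mathbf d_0,\mathbf d_1,\dots$. This produces an isomorphic copy of $\mathcal S$, which lies in $\mathcal K$. Let $\mu_e$ be the distribution of its facts under $w$. Then (20)b holds.

A fact outside the $i$-th term of $e$ contains an individual not yet mentioned. The total weight of these individuals depends only on the first $i$ terms, and it tends to 0. So (18) gives (20)a, and $\mathcal K$ is X-solvable from closed presentations.

Finally, Proposition (33) of OWJM states that for $\Sigma^0_2$ X there is an oracle machine which, given $T$, absolutely X-solves $mod(T)$ whenever this is possible. Compose it with the first conversion above and the computable transformation in Section 8.4. ∎

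### 8.6 Hiding the facts outside a face

For a real function $h$ on parts, let $h[\alpha]$ be the sum of its values over the parts of $\alpha$. The following lemma is standard in the work on log-linear models cited in Section 4.1.

**(21) LEMMA:** Let $B$ be a finite set of atoms and $\emptyset\ne A\subseteq B$. Then $A$ is a face of $B$ if and only if there is $h$ with $h[\alpha]=0$ on $A$ and $h[\beta]>0$ on $B-A$.

*Proof:* If $h$ exists, then $A$ is a face because anagrams have equal total $h$.

Conversely, represent each atom by the vector counting its parts, and let $V$ be the rational span of $A$. We use Gordan's theorem [Schrijver, 1986, Sec. 7.8]: given finitely many rational vectors, either a linear functional is positive on all of them, or a nontrivial nonnegative rational combination of them is zero. Apply it to $B-A$ modulo $V$.

The first alternative supplies $h$. The second expresses a nontrivial nonnegative combination of $B-A$ as a combination of $A$. Clear denominators and move negative terms to the other side. We obtain a list from $B$, not contained in $A$, which is an anagram of a list from $A$. So $A$ is not a face. ∎

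**(22) LEMMA:** Let $\mathcal S$, proper $w$, $n\ge1$ and $\epsilon>0$ be given. There is a face $A$ of $\mathcal S$ with the following property. Every $\mathcal U$ that exhibits $A$ has a proper weighting under which the first $n$ reports, as seen by the scientist, are distributed within $\epsilon$ of those for $\mathcal S$ and $w$.

*Proof:* Choose a closed $A$ with $\mu(A)>1-\epsilon/(2n)$. After permuting $\mathbf D$, we may assume that $A$ itself is a face of $\mathcal U$. Let $B$ be the finite set of facts of $\mathcal U$ covered by $A$, and take $h$ from (21).

Give weight $w(u)\exp(-\lambda h(u))$ to each relation symbol and each part $u$ occurring in $A$. This fixes the weights of all members of $B$. Those in $A$ keep their old weights, while those in $B-A$ tend to 0 as $\lambda\to\infty$.

Having chosen $\lambda$, give the other parts positive weights with sum $\tau$. By (18), the total weight of the facts outside $B$ tends to 0 with $\tau$. So we can give $A$ probability greater than $1-\epsilon/(2n)$ in $\mathcal U$ too.

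The two distributions agree conditionally on $A$. They are therefore within $\epsilon/n$, and their $n$-th powers are within $\epsilon$. ∎

### 8.7 Recognizing faces

For each nonempty finite $A$ there is a number $\ell(A)$ with the following property. If $A\subseteq F$ and $A$ is not a face of $F$, then anagrams of length at most $\ell(A)$ witness this. Indeed, only finitely many sets occur as the set of members of an anagram of a list from $A$, and we may choose one anagram for each. The least such $\ell(A)$ is invariant under renaming.

Call $A$ *ratified* at checkpoint $m$ if $A=C_j^m$ for some $j\le m$, every member of $A$ is $m$-frequent, and $(2m)^{\ell(A)}\le2^m$.

**(23) LEMMA:** Let $w$ be any weighting admissible for $\mathcal S$.

(a) A set ratified at a good checkpoint is a face of $\mathcal S$.

(b) With probability 1, each $C_j$ is ratified at all but finitely many checkpoints.

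*Proof:* Let $A=C_j^m$ be ratified at good checkpoint $m$, and suppose it is not a face. Take a list $\alpha_1,\dots,\alpha_l$ from $A$, with $l\le\ell(A)$, and an anagram $\beta_1,\dots,\beta_l$ consisting of facts, with $\beta_1\notin A$. By (7),
$$\mu(\beta_1)\ge\prod_i\mu(\beta_i)=\prod_i\mu(\alpha_i)\ge(2m)^{-l}\ge2^{-m}.$$
So $\beta_1$ has been reported. It is covered by $A$, hence by the first $j$ reports. Thus $\beta_1\in A$, a contradiction.

Part (b) holds because $C_j$ is finite, each of its members is eventually $m$-frequent, and $(2m)^{\ell(C_j)}\le2^m$ for large $m$. ∎

We now assemble ratified sets into presentations. *Run* $i$ inspects the checkpoints $m\ge i$. The sets ratified at a checkpoint are nested. The run accepts the largest, provided there is one and it includes every set the run has accepted before.

A run is *discredited* once one of its accepted sets is not a face of the set of reports so far. This status is permanent. Given a starting index $m_0$, the *current run* is the undiscredited run of least index $i\ge m_0$. It exists because runs of large index have not begun.

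**(24) LEMMA:** For every $\mathcal S$ and admissible $w$:

(a) the expected number of changes of current run is at most $2^{5-m_0}$;

(b) with probability 1, the final current run produces a facial presentation of $\mathcal S$; and

(c) as long as a run is not discredited, each set it has accepted is a face of those it has accepted later.

*Proof:* By (19) and (23)a, run $i$ is ever discredited with probability at most $2^{4-i}$. Summing over $i\ge m_0$ gives (a).

For (b), we may assume that every fact is reported and that (23)b applies. Each accepted set lies in some $C_j$, so every run accepts infinitely often. For each $j$, all sets accepted late enough include $C_j$. So every run produces a presentation. If one of its terms is not a face of $\mathcal S$, the witnessing facts are eventually reported, and the run is discredited.

Part (c) holds because accepted sets consist of reports. ∎

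### 8.8 Faces and sentences

**(25) LEMMA:**

(a) For each nonempty finite $A$ there is an anagram sentence $\varphi_A$ true in just the structures that exhibit $A$.

(b) If $\mathcal S$ satisfies finitely many given anagram sentences, then it has a face $A$ such that $\varphi_A$ implies all of them.

*Proof:* For (a), replace the individuals of $A$ by distinct variables and assert the members of $A$. Deny every anagram of a list from $A$ that has a member outside $A$. Up to logical equivalence there are finitely many such denials.

For (b), choose a true disjunct and witnesses for each sentence. Let $A$ be a closed set containing all the asserted facts, and suppose that $A$ is a face of $\mathcal U$. The assertions hold in $\mathcal U$. If a denial failed there, all its atoms would belong to $A$, so it would fail in $\mathcal S$ too. ∎

Call a contradiction a 0-*fold difference*. Call $\psi\wedge\neg\chi$ a $(p+1)$-*fold difference* if $\psi$ is an anagram sentence and $\chi$ is a $p$-fold difference.

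**(26) LEMMA:** If no model of $\theta$ in $mod(T)$ has depth at least $p$, then $\theta$ is equivalent over $T$ to a $p$-fold difference.

*Proof:* We use induction on $p$, for all $T$ and $\theta$. For $p=0$, $\theta$ has no models in $mod(T)$.

For $p+1$, each model of $\theta$ has a face $A$ exhibited by no model of $\neg\theta$ of depth at least $p$. Having an infinite domain and at least one fact is first-order axiomatizable. So the compactness and Löwenheim–Skolem theorems give a finite disjunction $\psi$ of such sentences $\varphi_A$ that follows from $\theta$ over $T$.

Depth cannot increase when the class shrinks. Hence in $mod(T\cup\{\psi\})$ no model of $\neg\theta$ has depth at least $p$. By induction, $\neg\theta$ is equivalent there to a $p$-fold difference $\chi$. So $\theta$ is equivalent over $T$ to $\psi\wedge\neg\chi$. ∎

### 8.9 Proof of Proposition (11)

Clearly (b) implies (a).

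Assume (a). Let $\mathcal S\in\mathcal K$ satisfy $\theta$, and let $w$ be proper. There are $n$ and $\epsilon>0$ such that $\theta$ is issued by time $n$ with probability greater than $\delta+\epsilon$. Take $A$ from (22). Any $\mathcal U\in\mathcal K$ exhibiting $A$ has a proper weighting under which $\theta$ is issued with probability greater than $\delta$. So $\mathcal U\models\theta$, which proves (c).

Assume (c), and choose $m_0$ with $2^{4-m_0}\le\delta$. Issue $\theta$ if some checkpoint $m\ge m_0$ ratifies a set exhibited by no model of $\neg\theta$ in $\mathcal K$. If $\theta$ is false, this happens with probability at most $\delta$, by (19) and (23)a. If $\theta$ is true, then with probability 1 the face given by (c) lies in some $C_j$. No model of $\neg\theta$ in $\mathcal K$ exhibits this $C_j$, and it is eventually ratified. This proves (b).

For $\mathcal K=mod(T)$, (c) implies (d) by (26) with $p=1$, and (d) implies (c) by (25)b. ∎

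### 8.10 Proof of Proposition (13)

*Lower bound.* Let $\Psi$ solve the problem, and let $\mathcal S_0$ have depth at least $p$. Fix a proper $w_0$ and $\epsilon>0$.

Given $\mathcal S_i$ and $w_i$, choose a time $n_i$, later than those already chosen, at which $\Psi$ gives the right answer for $\mathcal S_i$ with probability at least $1-\epsilon$. If $i<p$, use (22) to choose $\mathcal S_{i+1}\in\mathcal K$ and a proper $w_{i+1}$ such that:

- $\mathcal S_{i+1}$ has depth at least $p-i-1$ and disagrees with $\mathcal S_i$ about $\theta$; and
- the two distributions of the first $n_i$ reports are within $\epsilon$.

By induction on $i$, the following event has probability at least $1-(2i+1)\epsilon$ under $\mathcal S_i$ and $w_i$: for every $l\le i$, $\Psi$ gives the right answer for $\mathcal S_l$ at time $n_l$. For $i=p$ this event entails $p$ changes of mind. Since $\epsilon$ was arbitrary, the cost is at least $p$.

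*Upper bound.* Suppose that the greatest depth $\Delta$ is finite. If $A$ is exhibited in $\mathcal K$, let $\rho(A)$ be the greatest depth of a member exhibiting it. If all members of that depth exhibiting $A$ agree about $\theta$, their answer is the *verdict* of $A$. Our scientist issues the verdict of the last set accepted by the current run, and abstains if there is none.

Suppose that $A$ is a face of $B$ and both have verdicts. Then $\rho(B)\le\rho(A)$. If equality holds, a structure of that depth exhibiting $B$ also exhibits $A$, so the verdicts agree. By (24)c there are thus at most $\Delta$ changes of mind within a run. By (24)a the expected total is at most
$$\Delta+(\Delta+1)2^{5-m_0},$$
which approaches $\Delta$ as $m_0$ grows.

For convergence, let $\mathcal S$ have depth exactly $p$. It has a face $A$ exhibited by no member of $\mathcal K$ of depth at least $p$ that disagrees with it. Every face $B\supseteq A$ of $\mathcal S$ has $\rho(B)\ge p$, and so has the correct verdict. By (24)b the scientist succeeds, in fact under every admissible weighting. This proves (a).

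*Part (b).* If the depths are bounded, apply (26). Conversely, let $\theta$ be equivalent over $T$ to a Boolean combination of anagram sentences $\psi_1,\dots,\psi_q$, and let $\mathcal S$ have depth at least $p+1$. By (25)b, some model of depth at least $p$ satisfies every $\psi_i$ true in $\mathcal S$ and disagrees with $\mathcal S$ about $\theta$. It must satisfy strictly more of the $\psi_i$. So no depth exceeds $q$. ∎

### 8.11 Proof of Proposition (14)

If $\Phi$ succeeds on facial presentations, apply it to the sets accepted by the current run. This succeeds on all weightings by (24)b.

For the converse, we assign a distribution to each facial presentation $e=(A_i)$. Let $w_1$ be constantly 1. Since $A_i$ is a face of $A_{i+1}$, (21) supplies a function $h_i$ for this pair. Put $w_{i+1}=w_i\exp(-\lambda_ih_i)$, with $\lambda_i$ so large that $A_{i+1}-A_i$ has total weight at most $2^{-i}$. Make these choices depend only on $A_1,\dots,A_{i+1}$.

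For $\alpha\in A_i$, the weight $\bar w_j(\alpha)$ is the same for all $j\ge i$. Call it $f(\alpha)$. The facts outside $A_i$ have total $f$ at most $2^{1-i}$. So $f$ normalizes to a distribution $\mu_e$, and (20)a holds.

It remains to obtain $f$ from a single weighting. Any linear relation among the count vectors of facts involves only the members of some $A_i$. It is respected by $\log\bar w_i$, hence by $\log f$. So $\log f$ defines a linear functional on the real span of these vectors. Extend it to all finitely supported vectors, and let $\log w(u)$ be its value on the unit vector for part $u$. Then $\bar w=f$ on the facts, so $w$ is admissible.

Thus (20)b holds for any scientist who succeeds on all weightings, and Lemma (20) applies. ∎

### 8.12 Proofs of Propositions (15) and (16)

**(27) FACT:** Let $F_1\subseteq F_2\subseteq\cdots$ be finite fact sets of members of $\mathcal K$ that alternate in the truth value of $\theta$. Suppose that their union is also the fact set of a member of $\mathcal K$. Then $\mathcal K$ is not $\{\theta,\neg\theta\}$-solvable from arbitrary presentations. If each $F_i$ is a face of the next, the same holds for facial presentations, and the structures with fact sets $F_i$ have infinite depth.

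*Proof:* Present $F_1$ repeatedly until a supposed solver gives the answer for $F_1$, then $F_2$ until she gives the answer for $F_2$, and so on. Each stage ends, since otherwise she fails on a presentation of $F_i$. The result is a presentation of the union on which she does not converge.

Under the further hypothesis all these presentations are facial. Also, every face of $F_i$ is a face of $F_{i+1}$. So induction on $p$ gives depth at least $p$ for all $i$ at once. ∎

*Proof of (15).* The first claim has been established, since the relevant proofs allowed any $k$.

For the second, take one relation symbol of arity $k+1$ and the empty theory. Let $\theta$ say that some false atom is covered by facts, in the sense of parts of length at most $k$. This is an existential sentence. It is true just in case some term of a closed presentation covers an atom that it omits. So the problem is solvable for $k$.

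For $k+1$, the string of arguments is itself a part, so every presentation is closed. Now $\theta$ is false when the facts are all the atoms over a finite set. It becomes true if we add all atoms over two new individuals $a,b$ except $Ra\dots a$. Alternate this operation with adding all atoms over the individuals mentioned, and apply (27) and (4). ∎

*Proof of (16).* Here $k=1$, and we identify an edge with its two atoms. An induced copy of $H$ is recognizable in a closed presentation. So the first claim follows from (4).

(a) A complete $H$ is recognizable in any presentation. If $H$ is not complete, alternately add a disjoint copy of $H$ and join all vertices mentioned so far. Then apply (27).

(b) The edges of an induced copy of $H$ form a closed set $A$. Suppose that $A$ is a face of graph $\mathcal U$. Let $B$ be the set of edges of $\mathcal U$ on the same vertices, and take $h$ from (21).

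Put $g(a)=h(a)+h(R)/2$. Then $g(a)=-g(b)$ along every edge of $A$. Since $H$ is connected and has an odd cycle, $g$ vanishes on these vertices. So $h[\beta]=0$ throughout $B$, whence $B=A$ and $\mathcal U\models\theta_H$.

Thus (11)c holds, and no graph has depth 2 or more. The scientist of Section 8.10 gives the remaining claims.

(c) Form $H^+$ by adding an edge within one side of $H$. No disjoint union of copies of $H^+$ contains an induced copy of $H$, since $H$ is connected and $H^+$ has the same vertices and more edges.

Alternately add a disjoint copy of $H$ and extend that copy to $H^+$. In a step of the first kind, the old graph is closed in the new one. In a step of the second kind, let $h$ be 1 on the side receiving the edge, $-1$ on the other side, and 0 on all other parts. By (21), the old graph is again a face of the new one. Now apply (27), together with (11), (13) and (14). ∎

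### 8.13 Proof of Example (17)

Certifiability follows from (16)b. Let $\mathcal S$ be the cycle $a_0,\dots,a_{2l}$, with all other individuals idle, and let $\mathcal U$ add the chord $a_0a_2$. Then $\theta_H$ holds in $\mathcal S$ and fails in $\mathcal U$. It suffices to show that an anagram sentence true in $\mathcal S$, with denials of length less than $l$, remains true in $\mathcal U$ with the same witnesses.

Otherwise, a list of fewer than $l$ edges of the cycle has an anagram consisting of edges of $\mathcal U$ and including the chord. Both lists mention the same vertices, at most $2l-2$ in number and including $a_0$ and $a_2$. So both omit some vertex $b$ of the cycle other than $a_0,a_1,a_2$.

Deleting $b$ from the cycle leaves a path. Label its vertices alternately $1$ and $-1$, with $a_0$ and $a_2$ labeled 1. The labels in the first list sum to 0, while those in the second have a positive sum. This is impossible for anagrams. ∎
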